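# Strategyproof Classification with Dataset Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

When the people who label a training set also have a stake in the resulting classifier, a learner should give them no reason to lie. Balkanski and Zhu asked whether an untrusted prediction of the best classifier lowers the cost of this requirement. For general classes they found that it does not, unless robustness is sacrificed.

We ask what changes when the advice predicts each agent's labels instead. For binary classification with shared inputs, we determine the exact consistency-robustness frontier of learners with polynomial sample complexity, for every number of agents. For every class of finite VC dimension and every $\gamma\in(0,2]$, our mechanism is $1+\gamma$ consistent and $2+1/\gamma+\gamma/4$ robust, up to an additive $\varepsilon$. It is exactly strategyproof on the sample and needs only a risk minimization oracle. Beating the frontier requires $2^{\tilde\Omega(1/\sqrt\varepsilon)}$ samples, even for a class of VC dimension $O(\log(1/\varepsilon))$. The mechanism is improper, meaning that its output may lie outside the class. We show that neither the stronger advice nor improper output is enough by itself.

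## 1 Introduction

Training labels are often supplied by people who will be affected by the predictions. A retail chain, for example, may ask its store managers which items in a sample are worth stocking, and then train one classifier for the whole catalogue. A manager may mislabel some items to steer the decision on others. Strategyproof classification seeks mechanisms under which such lies do not pay. With $n$ agents who label the same points, letting a uniformly random agent choose the classifier gives a $3-2/n$ approximation to the minimum risk [13]. There is a matching lower bound for mechanisms that must choose from the class [12].

Balkanski and Zhu [1] gave the mechanism an untrusted prediction of the risk minimizer. They measured its approximation ratio when the prediction is right (consistency) and when it is arbitrary (robustness). For a class of two labelings, they obtained $1+\gamma$ consistency with $1+1/\gamma$ robustness. With three labelings the picture changes. A deterministic mechanism with $o(n)$ consistency has unbounded robustness. Under a granularity assumption, a randomized mechanism with consistency below $3-2/n$ has robustness $\Omega(n)$.

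They also remark that a predicted risk minimizer is weaker advice than a prediction of the labeled points. The stronger advice is natural, since a retailer is likely to have a forecast for each store. It indicates which agents are expected to agree with the best classifier, and on which inputs. We determine how much this information is worth.

**The model.** We use the learning-theoretic setting of [1] with shared inputs. Each agent $i$ has a private binary labeling $y_i$ of an input space, and all agents report labels for the same $m$ random points. The mechanism also receives *dataset advice*, which predicts all $nm$ labels. It returns a classifier, whose risk on a fresh point is compared with that of the best function in a class $\mathcal F$. As in [1], guarantees over the distribution hold up to an additive $\varepsilon$.

The mechanism is *proper* if its output always lies in $\mathcal F$, and we do not require this. On the sample alone, an improper mechanism could take a majority vote at every point. The difficulty is to generalize from the sample without creating incentives to lie.

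**Our results.** For $c\in[1/n,1]$, define
$$\alpha_n(c)=1+\max_{1\le j\le n-1}\frac{2j(1-jc)}{n-j},\qquad \beta_n(c)=1+2c(n-1).$$
Call a pair $(\alpha,\beta)$ *admissible* if $\alpha\ge\alpha_n(c)$ and $\beta\ge\beta_n(c)$ for some such $c$. Our first main result (Section 3) achieves every admissible pair for every class of finite VC dimension.

**Theorem.** *For every class of VC dimension $d$ and every $c\in[1/n,1]$, there is a mechanism with dataset advice that is strategyproof on the sample, $\alpha_n(c)$ consistent, and $\beta_n(c)$ robust. It uses $\tilde O(dn\beta_n(c)/\varepsilon^4)$ samples.*

At $c=1/n$ the mechanism is the random dictator. At $c=1$ it is deterministic, $1$ consistent, and $2n-1$ robust. For every $\gamma\in(0,2]$, a suitable $c$ gives $1+\gamma$ consistency and $2+1/\gamma+\gamma/4$ robustness, whatever the number of agents. For instance, lowering the consistency from $3$ to $2$ raises the robustness only from $3$ to $3.25$. The guarantee also degrades linearly with the fraction of mispredicted labels.

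Our second main result (Section 4) is a matching lower bound.

**Theorem.** *Fix $n\ge2$ and a pair $\alpha,\beta\ge1$ that is not admissible. For every small $\varepsilon$, there is a class of VC dimension $O(\log(1/\varepsilon))$ on which every $\varepsilon$-strategyproof, $\alpha$ consistent, and $\beta$ robust mechanism with dataset advice needs $2^{\tilde\Omega(1/\sqrt\varepsilon)}$ samples.*

The admissible pairs are therefore exactly those achievable for all classes with $\mathrm{poly}(d,1/\varepsilon)$ samples. The main step shows that, with few samples, a coalition has essentially no more influence on the output than its members have separately. This rules out majority votes.

Section 5 shows that both of our departures from [1] are necessary. Table 1 summarizes the results.

| Advice | Output | Samples | Consistency and robustness |
|---|---|---|---|
| Risk minimizer | Proper | Fixed dataset | Consistency below $3-2/n$ forces robustness $\Omega(n)$ [1] |
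| Risk minimizer | Improper | Polynomial | Finite robustness forces consistency at least $3-2/n$ |
| Dataset | Proper | Any number | Finite robustness forces consistency at least $3-2/n$ |
| Dataset | Improper | Polynomial | The frontier is exactly $(\alpha_n(c),\beta_n(c))$ |

*Table 1: Randomized mechanisms, in the worst case over classes. The last three rows are proved here.*

**Related work.** Dekel, Fischer, and Procaccia [5] studied strategyproof risk minimization for regression, and Meir, Procaccia, and Rosenschein [13] studied it for classification. Recent tight bounds for linear regression [8] concern agents with one point each and no advice. Advice about the output was studied for several mechanism design problems by Christodoulou, Sgouritsa, and Vlachos [4]. For randomized facility location on the line, Balkanski, Gkatzelis, and Shahkarami [2] prove a lower bound that holds even when every agent's location is predicted. In our setting the two kinds of advice are exponentially far apart in sample complexity.

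Our mechanism lets different agents decide different parts of the outcome, as in the libertarian rules of Le Breton and Sen [10]. It finds these parts with the squared-distance potential argument used for regularity lemmas [15], multicalibration [7], and decision calibration [16].

The lower bound is related to Hylland's random dictatorship theorem [9, 6], and to approximate dictatorship theorems for ordinal voting [11]. Those results choose among unstructured alternatives and do not cover improper classifiers. Chen and Wang [3] analyze exactly strategyproof rules with linear preferences by moving one agent's report toward another's. Lemma 10(c) below is an approximate, finite-difference relative of their argument.

## 2 Preliminaries

There are $n\ge2$ agents, an input space $\mathcal X$ with a public distribution $\mathcal D$, and a class $\mathcal F$ of functions $\mathcal X\to\{-1,1\}$ with VC dimension $d\ge1$. We make the usual measurability assumptions. Agent $i$ has a private labeling $y_i:\mathcal X\to\{-1,1\}$. The personal risk, global risk, and optimal risk are
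$$R_i(h)=\Pr_{x\sim\mathcal D}[h(x)\ne y_i(x)],\qquad R(h)=\frac1n\sum_iR_i(h),\qquad \mathrm{OPT}=\inf_{f\in\mathcal F}R(f).$$

Points $x_1,\dots,x_m$ are drawn independently from $\mathcal D$, and the dataset $S$ contains every agent's label for every point. We write $\hat{\mathbb E}$ for the average over these $m$ points. The empirical versions of the three quantities above are $R_i(h,S)$, $R(h,S)$, and $\mathrm{OPT}(S)$. A bar denotes an average over agents, so $\bar v=\frac1n\sum_iv_i$. We write $t_+=\max\{t,0\}$, and logarithms are in base 2.

**Strategyproofness.** A mechanism maps a reported dataset and an advice to a possibly random classifier $h:\mathcal X\to\{-1,1\}$. It is *strategyproof on the sample* if truthful reporting minimizes $\mathbb E\,R_i(h,S)$, for every sample, every advice, and all reports of the other agents.

**Learning with dataset advice.** The advice $\tilde S$ predicts a label for every agent at every sample point. For profiles of labelings $y$ and $\tilde y$, let $h(y,\tilde y)$ be the output when the reports come from $y$ and the advice comes from $\tilde y$. A mechanism is an *$(\alpha,\beta,\varepsilon)$-learner* if, for all $\mathcal D$, all true profiles $y$, all $\tilde y$, all $i$, and all $y_i'$,
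$$\mathbb E\,R_i(h(y,\tilde y))\le \mathbb E\,R_i\big(h((y_i',y_{-i}),\tilde y)\big)+\varepsilon,\tag{SP}$$
$$\mathbb E\,R(h(y,y))\le\alpha\,\mathrm{OPT}+\varepsilon,\tag{C}$$
$$\mathbb E\,R(h(y,\tilde y))\le\beta\,\mathrm{OPT}+\varepsilon.\tag{R}$$
Expectations are over the sample and the mechanism's randomness. Our lower bounds use only these conditions. Our mechanism also handles misreports and advice that are chosen after the sample is seen.

## 3 Strategyproof classification with dataset advice

We present the mechanism and analyze it on the sample in Section 3.1. We transfer its guarantees to the distribution in Section 3.2. Throughout, fix $c\in[1/n,1]$ and $\varepsilon\in(0,1)$, and let $\alpha=\alpha_n(c)$ and $\beta=\beta_n(c)$. Note that $1\le\alpha\le3-2/n\le\beta$ and $cn\le\beta$.

### 3.1 The Delegated Fit with Advice mechanism

**Description of the mechanism.** Using only the advice, the mechanism gives agent $i$ a share $\lambda_i(x)\le c$ of each input $x$. Agent $i$ then selects the function $f_i\in\mathcal F$ that best fits their labels on their share. The output labels $x$ by $f_i(x)$ with probability $\lambda_i(x)$.

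The cap $c$ guarantees robustness. For consistency, we would like to give each $x$ to the agents most likely to agree there with the predicted risk minimizer $\tilde f$. The shares must be defined outside the sample, so we derive them from a score function $\theta:\mathcal X\to\mathbb R^n_{\ge0}$ built from few members of $\mathcal F$.

For $v\in\mathbb R^n_{\ge0}$, define the probability vector $\Lambda(v)$ as follows. Order the agents by increasing $v_i$, breaking ties by index. Give each agent in turn weight $c$, or whatever remains of a total weight of $1$.

Given shares $\lambda$ and functions $g=(g_1,\dots,g_n)$, let $a_{\lambda,g}(x)\in\mathbb R^n$ be the vector that satisfies
$$a_{\lambda,g}(x)\cdot v=2\sum_i\lambda_i(x)\,\mathbf 1\big(g_i(x)\ne\tilde f(x)\big)(v_i-\bar v)-(\alpha-1)\bar v\qquad\text{for all }v\in\mathbb R^n.$$

> **Mechanism 1: Delegated Fit with Advice (DFA)**
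>
> **Input:** parameters $c$ and $\varepsilon$, reported dataset $S$, advice $\tilde S$.
>
> 1. Choose $\tilde f\in\arg\min_{f\in\mathcal F}R(f,\tilde S)$. At each sample point, let $e_i\in\{0,1\}$ indicate whether $\tilde f$ differs from the predicted label of agent $i$. Set $\theta\equiv0$.
> 2. Set $\lambda(x)=\Lambda(\theta(x))$, and choose $g\in\mathcal F^n$ to maximize $\hat{\mathbb E}[a_{\lambda,g}\cdot e]$.
> 3. If this maximum exceeds $\varepsilon$, set $\theta\leftarrow\big(\theta+\frac{\varepsilon}{8c}a_{\lambda,g}\big)_+$ coordinatewise and return to step 2.
> 4. For each $i$, choose $f_i\in\arg\min_{f\in\mathcal F}\hat{\mathbb E}[\lambda_i\mathbf 1(f\ne y_i)]$, using the reported labels of agent $i$.
> 5. Draw $\xi$ uniformly from $(0,1]$. Return the classifier $h$ that labels $x$ by $f_i(x)$, where $i$ is the first index with $\lambda_1(x)+\dots+\lambda_i(x)\ge\xi$.

Step 2 separates into one weighted risk minimization per agent. For agent $i$, the weights are $\lambda_i|e_i-\bar e|$, and the target label is $-\tilde f$ where $e_i>\bar e$ and $\tilde f$ elsewhere. All of these minimizations, including those in steps 1 and 4, are carried out by a fixed deterministic oracle.

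**The analysis of the mechanism.** The guarantees of DFA are as follows.

**Theorem 1.** *DFA is strategyproof on the sample and makes $O(n\beta/\varepsilon^2)$ oracle calls. If the reports are truthful and a fraction $\zeta$ of the $nm$ predicted labels is wrong, then*
$$\mathbb E_\xi R(h,S)\le\min\big\{\beta\,\mathrm{OPT}(S),\ \alpha\,\mathrm{OPT}(S)+\varepsilon+6\beta\zeta\big\}.$$
*With $m=\tilde O(dn\beta/\varepsilon^4)$ samples, DFA is an $(\alpha,\beta,3\varepsilon)$-learner.*

We begin with two inequalities that explain the values of $\alpha$ and $\beta$.

**Lemma 2.** *Let $v\in\mathbb R^n_{\ge0}$, and let $\lambda$ be a probability vector with entries at most $c$. Then $2\sum_i\lambda_i(v_i-\bar v)_+\le(\beta-1)\bar v$. If $\lambda=\Lambda(v)$, the same sum is at most $(\alpha-1)\bar v$.*

*Proof.* We have $(v_i-\bar v)_+\le(1-1/n)v_i$, so the sum is at most $2c(n-1)\bar v=(\beta-1)\bar v$.

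For the second claim, number the agents in the order used by $\Lambda$ and keep $\lambda$ fixed. The function $F(u)=2\sum_i\lambda_i(u_i-\bar u)_+-(\alpha-1)\bar u$ is subadditive and positively homogeneous. For $0\le j\le n-1$, let $u^j$ consist of $j$ zeros followed by $n-j$ ones. The last $n-j$ agents have total weight $(1-jc)_+$, so
$$F(u^j)=\frac{2j(1-jc)_+-(\alpha-1)(n-j)}{n}\le0.$$
The vector $v$ is a nonnegative combination of the $u^j$. Hence $F(v)\le0$. ∎

Next, we bound the number of updates.

**Lemma 3.** *Step 3 updates $\theta$ at most $T=\lfloor8\beta/\varepsilon^2\rfloor$ times.*

*Proof.* Write $a=a_{\lambda,g}$ and $\phi_i=\mathbf 1(g_i\ne\tilde f)$. The vector $a(x)$ is the sum of two orthogonal vectors. One is $(2\lambda_i\phi_i)_i$ with its mean subtracted, and the other has all entries equal to $-(\alpha-1)/n$. Therefore
$$\|a(x)\|_2^2\le4\sum_i\lambda_i^2+\frac4n\le8c.$$
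Lemma 2 gives $a(x)\cdot\theta(x)\le0$ for every $x$.

The potential $\hat{\mathbb E}\|\theta-e\|_2^2$ is initially at most $n$. Taking positive parts does not increase it, since $e\ge0$. With $\tau=\varepsilon/(8c)$, an update changes it by at most
$$2\tau\,\hat{\mathbb E}[a\cdot(\theta-e)]+8c\tau^2\le-2\tau\varepsilon+8c\tau^2=-\frac{\varepsilon^2}{8c}.$$
There are thus at most $8cn/\varepsilon^2\le8\beta/\varepsilon^2$ updates. ∎

We can now prove the guarantees on the sample.

**Lemma 4.** *DFA is strategyproof on the sample and satisfies the risk bound of Theorem 1.*

*Proof.* The shares do not depend on the reports. Agent $i$ has expected empirical risk $\sum_k\hat{\mathbb E}[\lambda_k\mathbf 1(f_k\ne y_i)]$. Their report affects only the term $k=i$, and a truthful report minimizes that term.

Now suppose that the reports are truthful. Fix $f\in\mathcal F$, and let $\ell_i=\mathbf 1(f\ne y_i)$ and $\phi_i=\mathbf 1(f_i\ne f)$. Replacing $f$ by $f_i$ changes the loss of agent $k$ by $\phi_i(1-2\ell_k)$. Hence
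$$\mathbb E_\xi R(h,S)-R(f,S)=\hat{\mathbb E}\sum_i\lambda_i\phi_i(1-2\bar\ell).$$
The optimality of $f_i$ gives $\hat{\mathbb E}[\lambda_i\phi_i(1-2\ell_i)]\le0$ for each $i$. Subtracting these terms,
$$\mathbb E_\xi R(h,S)\le R(f,S)+2\,\hat{\mathbb E}\sum_i\lambda_i\phi_i(\ell_i-\bar\ell).\tag{1}$$
Since $\hat{\mathbb E}\,\bar\ell=R(f,S)$, Lemma 2 bounds the right side by $\beta R(f,S)$. This proves the first bound.

For the second bound, take $f=\tilde f$ and $a=a_{\lambda,(f_1,\dots,f_n)}$. Then (1) reads
$$\mathbb E_\xi R(h,S)\le\alpha R(\tilde f,S)+\hat{\mathbb E}[a\cdot\ell].$$
The loop has stopped, so $\hat{\mathbb E}[a\cdot e]\le\varepsilon$. Every entry of $a$ has absolute value at most $\max\{2c,4/n\}\le4c$, so $\hat{\mathbb E}[a\cdot(\ell-e)]\le4cn\zeta$. Finally, the risks of any function on $S$ and on $\tilde S$ differ by at most $\zeta$, so $R(\tilde f,S)\le\mathrm{OPT}(S)+2\zeta$. The bound follows because $2\alpha+4cn\le6\beta$. ∎

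### 3.2 The learning-theoretic guarantees

We use two standard facts [14, Chapter 6]. A class of VC dimension $d$ induces at most $(3k/d)^d$ labelings on $k\ge d$ points. Moreover, with $O((d+\log(1/\delta))/\varepsilon^2)$ samples, its empirical and true risks differ by at most $\varepsilon$ uniformly, with probability at least $1-\delta$.

*Proof of Theorem 1.* By Lemmas 3 and 4, only the last claim remains. Let $\mathcal H$ be the class of all possible outputs of DFA, over all samples, reports, and advice.

Each share equals $0$, $c$, or one fixed remainder, and the remainder occurs at most once. The partial sums of shares therefore lie in a fixed set of at most $2n+2$ numbers. The draw $\xi$ matters only through its position among these numbers.

Fix this position and the number of updates. Then $h(x)$ is a fixed function of the values at $x$ of at most $K=n(T+1)+1$ members of $\mathcal F$. These are $\tilde f$, the functions used in the updates, and $f_1,\dots,f_n$. Thus $\mathcal H$ induces at most $(2n+3)(T+1)(3k/d)^{dK}$ labelings on $k\ge d$ points, and its VC dimension is $O(dK\log K)$.

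Take $m=O((dK\log K+\log(n/\varepsilon))/\varepsilon^2)$. With probability at least $1-\varepsilon$, we have $|R_i(h)-R_i(h,S)|\le\varepsilon$ for all $i$ and all $h\in\mathcal H$. On this event, Lemma 4 shows that no misreport gains more than $2\varepsilon$, which gives (SP) with slack $3\varepsilon$. We also have $\mathbb E\,R(h)\le\mathbb E\,R(h,S)+2\varepsilon$ and $\mathbb E\,\mathrm{OPT}(S)\le\mathrm{OPT}$. Conditions (C) and (R), with slack $3\varepsilon$, now follow from Lemma 4. ∎

The frontier has a simple form when $n$ is large.

**Corollary 5.** *For every $\gamma\in(0,2]$ and every $n$, the pair $(1+\gamma,\ 2+1/\gamma+\gamma/4)$ is admissible. If $\beta'<2+1/\gamma+\gamma/4$, then $(1+\gamma,\beta')$ is not admissible for large $n$.*

*Proof.* Let $B=(2+\gamma)^2/(8\gamma)\ge1$, so that $1+2B=2+1/\gamma+\gamma/4$. For $t\in(0,1)$, the inequality $2t(1-Bt)/(1-t)\le\gamma$ is equivalent to
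$$2Bt^2-(2+\gamma)t+\gamma\ge0.$$
This quadratic has a double root at $t=2\gamma/(2+\gamma)$, so the inequality always holds. Taking $c=\min\{1,B/n\}$ and $t=j/n$ proves the first claim.

For the second claim, $\beta_n(c)\le\beta'$ forces $cn\le B'$ for some fixed $B'<B$ once $n$ is large. With $B'$ in place of $B$, the quadratic is negative on an open subinterval of $(0,1)$. For large $n$ that interval contains some $j/n$, and so $\alpha_n(c)>1+\gamma$. ∎

## 4 Lower bound on the consistency-robustness tradeoff

Let $Z=\{-1,1\}^N$ and $\mathcal X=Z\times\mathbb N$. Let $\mathcal F_N$ consist of the two constants $\pm\mathbf 1$ and the $N$ coordinate functions $\chi_k(z,\omega)=z_k$. Its VC dimension is at most $\log(N+2)$.

**Theorem 6.** *Fix $n\ge2$ and a pair $\alpha,\beta\ge1$ that is not admissible. There is a constant $C$ such that, for all $N\ge2$ and $0<\varepsilon\le1/(CN^2\log^4N)$, every $(\alpha,\beta,\varepsilon)$-learner for $\mathcal F_N$ uses $m\ge2^N/C$ samples.*

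Taking $N=\tilde\Theta(1/\sqrt\varepsilon)$ gives the statement in the introduction. The dependence on $N$ cannot be improved in general. Running the two-labeling mechanism of [1] separately for each $z\in Z$ gives the pair $(1+\gamma,1+1/\gamma)$, for $\gamma\le1$, with $\tilde O(2^N/\varepsilon^2)$ samples. This pair is not admissible for large $n$.

The proof has three parts. First, a pair outside the frontier forces some coalition to have more influence than its members have separately. Second, strategyproofness forces this extra influence to persist when two labelings are spliced along a coordinate. Third, $N$ splices produce a uniformly random function on $Z$, with which no learner can correlate using $o(2^N)$ samples.

Constants in $O(\cdot)$ may depend on $n$, $\alpha$, and $\beta$, but not on $N$, $m$, or $\varepsilon$. We always assume that $\varepsilon$ is sufficiently small.

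### 4.1 Biases and the power of coalitions

The following construction works for any finite set $Z$ and any class of functions on $Z\times\mathbb N$ that depend only on $z$. For $u,v\in\mathbb R^Z$, let $\langle u,v\rangle$ and $\|u\|_1$ denote the averages of $uv$ and $|u|$ over $Z$.

Let $\mathcal D$ be uniform on $Z\times[L]$, where $L\ge m/\varepsilon$. Draw independent uniform variables $U_{i,z,\omega}\in(0,1)$. A *bias* $b\in[-1,1]^Z$ defines a random labeling $y_i^b$ for agent $i$, which equals $1$ at $(z,\omega)$ exactly when $U_{i,z,\omega}\le(1+b(z))/2$. Its expectation at $(z,\omega)$ is $b(z)$.

Fix a profile of biases $\tilde b$, and let the advice come from the labelings $y_i^{\tilde b_i}$. For a profile of biases $b$, let $h$ be the output when the reports come from the labelings $y_i^{b_i}$, and define
$$\pi(b)(z)=\mathbb E\Big[\frac1L\sum_{\omega=1}^Lh(z,\omega)\Big].$$
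The expectation includes the variables $U$, so $\pi$ is continuous in $b$.

**Lemma 7.** *For all profiles $b$, agents $i$, biases $b_i'$, and $f\in\mathcal F$,*
$$\langle b_i,\pi(b_i',b_{-i})\rangle\le\langle b_i,\pi(b)\rangle+6\varepsilon,\tag{2}$$
$$1-\langle\bar b,\pi(b)\rangle\le\beta\,(1-\langle\bar b,f\rangle)+4\varepsilon.\tag{3}$$
*If $b=\tilde b$, then (3) holds with $\alpha$ in place of $\beta$.*

*Proof.* Suppose that the reported biases are $b$ and that agent $i$ has true bias $b^*$. A point $x=(z,\omega)$ is sampled with probability at most $m/L\le\varepsilon$. Given that it is not sampled, $h$ is independent of $U_{i,z,\omega}$. Hence
$$\big|\mathbb E[(y_i^{b^*}(x)-b^*(z))h(x)]\big|\le2\varepsilon.$$
The expected risk of agent $i$ is therefore within $\varepsilon$ of $(1-\langle b^*,\pi(b)\rangle)/2$. Also, $\mathbb E\,\mathrm{OPT}\le(1-\langle\bar b,f\rangle)/2$. The claims follow by averaging (SP), (R), and (C) over $U$. ∎

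Define the *power* of a coalition $A\subseteq[n]$ as
$$\mu(A)=\tfrac12\big(1+\langle\mathbf 1,\pi(b)\rangle\big),$$
where $b_i\equiv1/10$ for $i\in A$ and $b_i\equiv-1/10$ otherwise. This is the expected fraction of inputs labeled $1$ when exactly the agents in $A$ lean toward $1$. Robustness limits the power of individuals, while consistency gives power to a coalition.

**Lemma 8.** *Let $1\le j\le n$. Take $\tilde b_i\equiv1$ for $i\le j$ and $\tilde b_i\equiv-\sqrt\varepsilon$ for $i>j$. Then, for every $i$,*
$$\mu(\{i\})\le\frac{\beta-1}{2(n-1)}+O(\sqrt\varepsilon),\qquad \mu([j])\ge1-\frac{(\alpha-1)(n-j)}{2j}-O(\sqrt\varepsilon).$$

*Proof.* Let $r=\sqrt\varepsilon$. Suppose that one agent switches between two constant biases of the same sign, both of magnitude at least $r$. By (2), $\langle\mathbf 1,\pi\rangle$ changes by at most $6\varepsilon/r$. Up to $O(\sqrt\varepsilon)$, we may therefore compute $\mu$ using any such magnitudes. Let $\mu'$ denote the resulting value.

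Give agent $i$ bias $r$ and all others bias $-1$. Inequality (3) with $f=-\mathbf 1$ becomes
$$2\mu'(n-1-r)\le(\beta-1)(1+r)+4n\varepsilon.$$
Next take $b=\tilde b$. Inequality (3) with $\alpha$ and $f=\mathbf 1$ becomes
$$2(1-\mu')(j-(n-j)r)\le(\alpha-1)(n-j)(1+r)+4n\varepsilon.$$
These two inequalities give the two claims. ∎

The main step of the lower bound is the following proposition, which does not use consistency.

**Proposition 9.** *For every $n$ and $\kappa\in(0,1]$, there is a constant $C$ with the following property. Suppose that a mechanism for $\mathcal F_N$, $N\ge2$, satisfies (SP) and (R) with some finite $\beta$ and with $\varepsilon\le1/(CN^2\log^4N)$. If*
$$\mu([j])\ge\sum_{i\le j}\mu(\{i\})+\kappa$$
*for some $j$ and some $\tilde b$, then $m\ge2^N/C$.*

*Proof of Theorem 6.* Let $c=(\beta-1)/(2(n-1))$. Since $\alpha_n(1)=1$ and the pair is not admissible, $c<1$. If $c<1/n$, let $j=n$. Otherwise $\alpha<\alpha_n(c)$, and we let $j$ attain the maximum in $\alpha_n(c)$. In both cases,
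$$2\kappa:=1-\frac{(\alpha-1)(n-j)}{2j}-jc>0.$$
By Lemma 8, $\mu([j])-\sum_{i\le j}\mu(\{i\})\ge2\kappa-O(\sqrt\varepsilon)\ge\kappa$. Proposition 9 completes the proof. ∎

### 4.2 Approximately truthful rules

To prove Proposition 9, we merge the agents into three groups and treat each group as one player. This subsection develops the facts that we need about such players.

Let $V=[-10,10]^Z$. A *rule* for $k$ players is a continuous map $p:V^k\to[-1,1]^Z$. It is *$\eta$-truthful* if
$$\langle u_i,p(u_i',u_{-i})\rangle\le\langle u_i,p(u)\rangle+\eta$$
for all $u$, $i$, and $u_i'$. We assume that $\eta>0$ is small. For a two-player rule $q$, let $W(u,v)=\langle u,q(u,v)\rangle$ be the utility of the first player.

**Lemma 10.** *Let $q$ be an $\eta$-truthful two-player rule, and let $u,u',v,v'\in V$.*

*(a) We have $|W(u,v)-W(u',v)|\le\|u-u'\|_1+\eta$. For $r\in[0,1]$, we have $|W(ru,v)-rW(u,v)|\le\eta$.*

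*(b) We have $\langle u',q(u,v)\rangle\le W(u',u')+2\eta$.*

*(c) If $u+v\in V$, then*
$$W(u+v,v)-W(u+v,v')\ge W(u,v)-W(u,v')-O(\sqrt\eta).$$

*Proof.* For (a), let each of the two types imitate the other. For (b), change the two reports to $u'$ one at a time.

For (c), let $k=\lceil\eta^{-1/2}\rceil$ and $u_l=u+lv/k$. Truthfulness for the first player gives
$$W(u_{l+1},v)\ge W(u_l,v)+\tfrac1k\langle v,q(u_l,v)\rangle-\eta,$$
$$W(u_{l+1},v')\le W(u_l,v')+\tfrac1k\langle v,q(u_{l+1},v')\rangle+\eta.$$
Truthfulness for the second player gives $\langle v,q(u_l,v)\rangle\ge\langle v,q(u_l,v')\rangle-\eta$. From $u_l$ to $u_{l+1}$, the difference $W(\cdot,v)-W(\cdot,v')$ therefore increases by at least
$$\tfrac1k\langle v,q(u_l,v')-q(u_{l+1},v')\rangle-3\eta.$$
These terms telescope, and their sum is at least $-20/k-3k\eta$. ∎

For $f\in\{-1,1\}^Z$, call $q$ *$\rho$-flat at $f$* if $W(v,v)\le\langle v,q(f,f)\rangle+\rho$ whenever $0\le fv\le1$. Here and below, products and inequalities of functions are pointwise. The next lemma says that, for a flat rule, the first player hardly cares how strongly the second player favors $f$.

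**Lemma 11.** *Let $q$ be $\eta$-truthful and $\rho$-flat at $f$, where $\rho\ge\sqrt\eta$. If $0<r\le1$ and $r\le fv\le9$, then $|W(u,v)-W(u,f)|=O(\rho/r)$ for all $u\in V$.*

*Proof.* Let $q_f=q(f,f)$. If $0\le fw\le10$, we can apply Lemma 10(b) and flatness to $w/10$. This gives
$$\langle w,o\rangle\le\langle w,q_f\rangle+O(\rho)\qquad\text{for every outcome }o\text{ of }q.\tag{4}$$

For the upper bound, let $u'=ru/10$ and $w=u'+v$, so that $0\le fw\le10$. By (4) and truthfulness,
$$W(w,v)\le\langle w,q_f\rangle+O(\rho)\le W(w,f)+O(\rho).$$
Lemma 10(c) gives $W(u',v)-W(u',f)\le O(\rho)$. Rescaling by Lemma 10(a) gives $W(u,v)-W(u,f)\le O(\rho/r)$.

For the lower bound, let $\Delta=q(v,v)-q_f$. Lemma 10(b) gives $\langle v,\Delta\rangle\ge-2\eta$. Applying (4) to $v+r\,\mathrm{sgn}(\Delta)$ gives $\langle v,\Delta\rangle+r\|\Delta\|_1\le O(\rho)$. Hence $\|\Delta\|_1=O(\rho/r)$.

Now let $u'=u/10$ and $w=u'+f$, so that $0\le fw\le2$. Then
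$$W(w,f)\le\langle w,q_f\rangle+O(\rho)\le\langle w,q(v,v)\rangle+O(\rho/r)\le W(w,v)+O(\rho/r).$$
Apply Lemma 10(c) with $(f,v)$ in place of $(v,v')$, and rescale by Lemma 10(a). This gives $W(u,f)-W(u,v)\le O(\rho/r)$. ∎

We next show that a nearly unanimous three-player rule remains flat when its third report is fixed.

**Lemma 12.** *Let $p$ be an $\eta$-truthful three-player rule with $\langle f,p(f,f,f)\rangle\ge1-\eta$ for all $f\in\mathcal F_N$. Then $q(u,v)=p(u,v,-\mathbf 1)$ is $O(\sqrt\eta\log(1/\eta))$-flat at every $f\in\mathcal F_N$.*

*Proof.* Let $g=-\mathbf 1$ and $P(v,w)=p(v,v,w)$. The two-player rule $P$ is $2\eta$-truthful. It is $\eta$-flat at every $f\in\mathcal F_N$, because for $0\le fv\le1$,
$$\langle v,P(v,v)\rangle\le\langle v,f\rangle\le\langle v,P(f,f)\rangle+\eta.$$
Fix $f\in\mathcal F_N$. Applying Lemma 11 to $P$, once with each player in the first position, gives
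$$|\langle w,P(v,w)-P(f,w)\rangle|=O(\sqrt\eta/r)\qquad\text{if }r\le fv\le9,\ 0<r\le1,\tag{5}$$
$$|\langle v,P(v,w)-P(v,g)\rangle|=O(\sqrt\eta)\qquad\text{if }\tfrac12\le gw\le\tfrac32.\tag{6}$$

*Step 1: against $f$, types near $g$ lose little by reporting $g$.* Suppose that $\frac12\le gw\le\frac32$, and let $v=f-w/3$, so that $\frac12\le fv\le\frac32$. Each of the following inequalities holds up to an additive $O(\sqrt\eta)$:
$$\begin{aligned}
\langle f,P(f,g)\rangle&\ge\langle f,P(f,w)\rangle&&\text{by (6)}\\
&\ge\langle f,P(v,w)\rangle&&\text{by truthfulness}\\
&\ge\langle v,P(v,g)\rangle+\tfrac13\langle w,P(f,w)\rangle&&\text{by }f=v+w/3\text{, (5), and (6)}\\
&\ge\langle v,P(f,g)\rangle+\tfrac13\langle w,P(f,w)\rangle&&\text{by truthfulness.}
\end{aligned}$$
It follows that $\langle w,P(f,w)\rangle\le\langle w,P(f,g)\rangle+O(\sqrt\eta)$.

*Step 2: the outcome is stable.* Suppose that $r\le fv\le9$. Let $\Delta=P(v,g)-P(f,g)$ and $w=g+\frac12\mathrm{sgn}(\Delta)$. By truthfulness, (5), and Step 1,
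$$\langle w,P(v,g)\rangle\le\langle w,P(v,w)\rangle+\eta\le\langle w,P(f,g)\rangle+O(\sqrt\eta/r).$$
That is, $\langle g,\Delta\rangle+\frac12\|\Delta\|_1\le O(\sqrt\eta/r)$. Inequality (5) with $w=g$ gives $|\langle g,\Delta\rangle|=O(\sqrt\eta/r)$. Hence $\|\Delta\|_1=O(\sqrt\eta/r)$.

*Step 3: flatness.* Suppose that $0\le fv\le1$. For $s\in[0,1]$, let
$$\Delta_s=P(v+sf,g)-P(f,g),\qquad E(s)=\langle v+sf,\Delta_s\rangle.$$
Flatness of $q$ at $f$ is an upper bound on $E(0)$. For $s<s'$, truthfulness gives
$$E(s)\le E(s')+2\eta+(s'-s)\|\Delta_s\|_1.$$
By Step 2, $\|\Delta_s\|_1=O(\sqrt\eta/s)$ for $s>0$. Thus $E(1)\le O(\sqrt\eta)$, and $E(s)\le E(2s)+O(\sqrt\eta)$ for $0<s\le\frac12$.

Let $r_0$ be the power of two in $(\sqrt\eta/2,\sqrt\eta]$. Since $\|\Delta_0\|_1\le2$, we also have $E(0)\le E(r_0)+O(\sqrt\eta)$. Summing over the $O(\log(1/\eta))$ doublings from $r_0$ to $1$ proves the lemma. ∎

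### 4.3 Splicing labelings

Let $q$ be as in Lemma 12, and fix $\sigma\in(0,1]$. For a function $\Psi$ on $V$, define its average over small constant shifts by
$$\Psi^\sigma(u)=\frac1\sigma\int_0^\sigma\Psi(u+s\mathbf 1)\,ds.$$
Whenever both terms on the left are defined,
$$|\Psi^\sigma(u+t\mathbf 1)-\Psi^\sigma(u)|\le\frac{2|t|}{\sigma}\sup|\Psi|.\tag{7}$$
Let $G_{f,f'}(u)=W(u,f)-W(u,f')$ and $\delta=\sqrt\eta\log^2(1/\eta)/\sigma$. The next lemma says that a change in the second player's report matters to the first player only through the region where the report changes.

**Lemma 13.** *Let $(f,f')$ be $(\mathbf 1,\chi_k)$ or $(\chi_k,-\mathbf 1)$, and let $A=\{z:f(z)\ne f'(z)\}$. If $u,u'\in[-1,1]^Z$ agree on $A$, then $|G^\sigma_{f,f'}(u)-G^\sigma_{f,f'}(u')|=O(\delta)$.*

*Proof.* Let $\rho=O(\sqrt\eta\log(1/\eta))$ be the flatness parameter from Lemma 12, chosen to be at least $\sqrt\eta$. Let $v_0$ equal $0$ on $A$ and $3f-u$ outside $A$. The function $u+v_0$ depends only on the restriction of $u$ to $A$. It therefore suffices to prove that
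$$|G^\sigma_{f,f'}(u+v_0)-G^\sigma_{f,f'}(u)|=O(\delta).$$

The function $f$ has a constant value $f_A\in\{-1,1\}$ on $A$. For $0<r\le1$, let $v_r=v_0+rf_A\mathbf 1$. Then $r\le fv_r\le5$, and all types used below lie in $V$. Take $r_0$ as in Lemma 12, and write
$$G_{f,f'}=\big[W(\cdot,f)-W(\cdot,v_1)\big]+\sum_{r=r_0,2r_0,\dots,1/2}\big[W(\cdot,v_{2r})-W(\cdot,v_r)\big]+\big[W(\cdot,v_{r_0})-W(\cdot,f')\big].$$
We claim that each bracketed function $\Psi$ satisfies $\Psi^\sigma(u+v_0)\ge\Psi^\sigma(u)-O(\rho/\sigma)$.

- For the first bracket, Lemma 11 gives $\sup|\Psi|=O(\rho)$.
- For the bracket indexed by $r$, Lemma 10(c) gives $\Psi^\sigma(u+v_{2r})\ge\Psi^\sigma(u)-O(\sqrt\eta)$. Lemma 11 gives $\sup|\Psi|=O(\rho/r)$. By (7), replacing $v_{2r}$ by $v_0$ costs $O(\rho/\sigma)$.
- For the last bracket, Lemma 10(c) gives $\Psi^\sigma(u+v_{r_0})\ge\Psi^\sigma(u)-O(\sqrt\eta)$. By Lemma 10(a), replacing $v_{r_0}$ by $v_0$ costs $O(\sqrt\eta)$.

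There are $O(\log(1/\eta))$ brackets, so $G^\sigma_{f,f'}(u+v_0)\ge G^\sigma_{f,f'}(u)-O(\delta)$. The function $f'$ is also constant on $A$, and it agrees with $f$ outside $A$. Exchanging $f$ and $f'$ therefore gives the reverse inequality. ∎

We can now complete the lower bound.

*Proof of Proposition 9.* By telescoping, and because $\mu(\emptyset)\ge0$, there is an index $i$ with $2\le i\le j$ such that
$$I:=\mu([i])-\mu([i-1])-\mu(\{i\})+\mu(\emptyset)\ge\kappa/n.$$
Divide the agents into the groups $[i-1]$, $\{i\}$, and $[n]\setminus[i]$. The last group may be empty. Let $p(u_1,u_2,u_3)$ be the value of $\pi$ when every agent in group $l$ has bias $u_l/10$, and let $\eta=64n\varepsilon$.

Applying (2) to the members of a group one at a time shows that $p$ is $\eta$-truthful. For $f\in\mathcal F_N$, inequality (3) gives $\langle f,\pi(f,\dots,f)\rangle\ge1-4\varepsilon$. Changing these biases to $f/10$ one at a time and using (2) gives $\langle f,p(f,f,f)\rangle\ge1-\eta$. Thus Lemmas 12 and 13 apply to $q(u,v)=p(u,v,-\mathbf 1)$.

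Let $H=G^\sigma_{\mathbf 1,-\mathbf 1}$. Let $Y_k$ be a uniformly random $\pm1$-valued function of the first $k$ coordinates of $z$. We follow $\mathbb E\,H(Y_k)$ from $k=0$ to $k=N$.

*The initial value.* By the definition of $\mu$,
$$\tfrac12\big(G_{\mathbf 1,-\mathbf 1}(\mathbf 1)+G_{\mathbf 1,-\mathbf 1}(-\mathbf 1)\big)=\tfrac12\big\langle\mathbf 1,\ q(\mathbf 1,\mathbf 1)-q(\mathbf 1,-\mathbf 1)-q(-\mathbf 1,\mathbf 1)+q(-\mathbf 1,-\mathbf 1)\big\rangle=I.$$
Lemma 10(a) then gives $\mathbb E\,H(Y_0)\ge I-2\sigma-2\eta$.

*One splice.* Let $u$ and $u'$ be independent copies of $Y_{k-1}$. Exchange their values on $\{z_k=1\}$ to obtain $w$ and $w'$. Each of $w$ and $w'$ is distributed as $Y_k$. Since $H=G^\sigma_{\mathbf 1,\chi_k}+G^\sigma_{\chi_k,-\mathbf 1}$, applying Lemma 13 to both summands gives
$$H(w)+H(w')\ge H(u)+H(u')-O(\delta).$$
Hence $\mathbb E\,H(Y_k)\ge\mathbb E\,H(Y_{k-1})-O(\delta)$.

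*The final value.* Suppose that the first group has type $Y_N+s\mathbf 1$, where $0\le s\le\sigma$, and that the other groups have fixed types. For a given $z$, the sample meets $\{z\}\times[L]$ with probability at most $m/2^N$. If it does not, the output is independent of the uniform sign $Y_N(z)$, because the advice does not depend on $Y_N$. Therefore
$$|\mathbb E\,W(Y_N+s\mathbf 1,\pm\mathbf 1)|\le m/2^N+\sigma,$$
and so $\mathbb E\,H(Y_N)\le2m/2^N+2\sigma$.

Take $\sigma=\kappa/(8n)$. The three bounds together give
$$\frac{2m}{2^N}\ge\frac{\kappa}{2n}-2\eta-O(N\delta).$$
Up to constants that depend only on $n$ and $\kappa$, the error terms are at most $N\sqrt\varepsilon\log^2(1/\varepsilon)$. When $\varepsilon\le1/(CN^2\log^4N)$, this quantity is $O(\log^2C/\sqrt C)$. For large $C$, we conclude that $m\ge\kappa2^N/(8n)\ge2^N/C$. ∎

## 5 Weaker advice and proper mechanisms

DFA uses dataset advice and may return a classifier outside $\mathcal F$. If either feature is removed, no learner with finite robustness and polynomial sample complexity improves on the consistency of the random dictator for all classes.

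### 5.1 Advice about the risk minimizer

A learner with the advice of [1] receives a function $\tilde f\in\mathcal F$. It must satisfy (SP) and (R) for every fixed $\tilde f$, and the bound in (C) whenever $\tilde f$ minimizes the global risk.

**Theorem 14.** *Fix $n\ge2$, $1\le\alpha<3-2/n$, and $\beta<\infty$. The conclusion of Theorem 6 holds for $(\alpha,\beta,\varepsilon)$-learners whose advice is a risk minimizer.*

*Proof.* Fix the advice $\tilde f=-\mathbf 1$, and define $\pi$ and $\mu$ as before. The resulting mechanism satisfies (SP) and (R), so Proposition 9 applies to it.

In the first instance of Lemma 8, all agents but one label every point $-1$. The advice is then correct for every realization of the labels. That argument therefore gives $\mu(\{i\})\le(\alpha-1)/(2(n-1))+O(\sqrt\varepsilon)$ for every $i$. Inequalities (2) and (3) give $\mu([n])\ge1-O(\varepsilon)$. Hence
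$$\mu([n])-\sum_i\mu(\{i\})\ge1-\frac{n(\alpha-1)}{2(n-1)}-O(\sqrt\varepsilon).$$
Since $\alpha<3-2/n$, the right side is at least a positive constant for small $\varepsilon$. Proposition 9 with $j=n$ completes the proof. ∎

### 5.2 Proper mechanisms

For proper mechanisms, additional samples do not help. We use the following result.

**Theorem 15** (Hylland [9]; see Dutta, Peters, and Sen [6])**.** *Consider a map from profiles of utility functions on a finite set of at least three alternatives to lotteries. Suppose that it is strategyproof for expected utility maximizers, and that it selects an alternative with certainty whenever that alternative is every agent's unique favorite. Then there are fixed probabilities with which it selects the agents' favorites, at every profile where each agent has a unique favorite.*

**Theorem 16.** *For every $n\ge2$, there is a class of $n+1$ functions with the following property. If $\alpha<3-2/n$ and $\beta<\infty$, then for small enough $\varepsilon$ no proper $(\alpha,\beta,\varepsilon)$-learner with dataset advice exists, for any sample size.*

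*Proof.* Let $Z=[n]$. The class consists of $f_0=-\mathbf 1$ and $f_1,\dots,f_n$, where $f_k(z)=1$ exactly when $z=k$. These functions are affinely independent, so a point of their convex hull specifies a lottery over them.

Fix $r\in(0,1)$. Let $\tilde b_i(i)=r$, and let $\tilde b_i(z)=-1$ for $z\ne i$. Suppose that proper learners exist for arbitrarily small $\varepsilon$. Their maps $\pi$ from Section 4.1 take values in the convex hull of the class. By compactness in the product topology, they have a cluster point $\pi^*$ as $\varepsilon\to0$. This map satisfies the inequalities of Lemma 7 with $\varepsilon=0$.

For a bias $b_i$, we have $\langle b_i,f_k-f_0\rangle=2b_i(k)/n$. Up to a positive affine transformation, every nonconstant utility function on the class is thus represented by exactly one bias of supremum norm $1$. Constant utility functions are represented by the zero bias. By (2), $\pi^*$ defines a strategyproof map on utility functions.

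By (3), $\pi^*(f,\dots,f)=f$ for each $f$ in the class. By (2), the outcome remains $f$ as the agents switch, one at a time, to any biases whose unique favorite is $f$. Theorem 15 therefore applies.

Each $\tilde b_i$ has supremum norm $1$ and unique favorite $f_i$. Hence $\pi^*(\tilde b)$ is a lottery over $f_1,\dots,f_n$. Under $\tilde b$, the function $f_0$ has expected global risk $(1+r)/(2n)$. Every other function has expected global risk larger by $(n-1-r)/n^2$. The consistency part of Lemma 7 now gives
$$\alpha\ge1+\frac{2(n-1-r)}{n(1+r)}.$$
For small $r$, this contradicts $\alpha<3-2/n$. ∎
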